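# Optimal Unbiased Estimators for Probabilistic Values at High Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley values, Banzhaf values and other probabilistic values of an $n$-player game are usually estimated from a limited number of evaluations of the game. The Regression MSR estimator of Witter, Liu and Musco is unbiased, and with probability $1-\delta$ its squared error is at most $\epsilon$ times the weighted residual of a learned surrogate. It uses $O(n/(\epsilon\delta))$ evaluations. We determine how far this cost can be lowered while keeping exact unbiasedness and assuming nothing about the residuals. For every probabilistic value, $O(n\log(1/\delta)/\epsilon)$ evaluations give the same guarantee. If the variance must also be at most $\eta$ times the residual, with $\epsilon\le\eta\le\epsilon/\delta$, the optimal expected cost in the worst case is $\Theta(n\log(1/\delta)/\sqrt{\epsilon\eta\delta})$. For Shapley, Banzhaf, Beta Shapley and weighted Banzhaf values the cost is smaller still: at $\eta=\epsilon$ it is $\tilde\Theta((n+\sqrt{n/\delta})/\epsilon)$. This last gain requires a random budget, since we prove that a fixed budget must be $\Omega(n/(\epsilon\delta))$.

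## 1 Introduction

Explanations of machine learning models often divide credit among features or training points. When such an explanation informs a decision, it should be accurate on nearly every run. When many explanations are averaged, they should also be unbiased and have small variance. This paper asks what it costs to have all three properties.

Given a value function $v:2^{[n]}\to\mathbb R$ and nonnegative weights with $\sum_{\ell}\binom{n-1}{\ell}p_\ell=1$, the probabilistic value of player $i$ is
$$\phi_i(v)=\sum_{S\subseteq[n]\setminus\{i\}}p_{|S|}\,[v(S\cup\{i\})-v(S)].$$
Shapley values have $p_\ell=\frac1n\binom{n-1}{\ell}^{-1}$ and Banzhaf values have $p_\ell=2^{1-n}$. Setting $p_{-1}=p_n=0$, we can write
$$\phi(v)=\sum_S v(S)\,a(S),\qquad a_i(S)=p_{|S|-1}\mathbb 1[i\in S]-p_{|S|}\mathbb 1[i\notin S].$$
The cost of an estimator is the number of times it evaluates $v$.

### 1.1 Estimating Probabilistic Values with High Confidence

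Maximum Sample Reuse (MSR) [WJ23] estimates the last sum by importance sampling from a distribution $\mathcal D$, which must be positive wherever $a(S)\ne0$. Witter, Liu and Musco [WLM25] learn a surrogate $f$ whose probabilistic values can be computed exactly, and apply MSR to $v-f$. They measure error against the weighted residual
$$\mathcal E=\frac1n\sum_{S:\,a(S)\neq0}[v(S)-f(S)]^2\,\frac{\|a(S)\|^2}{\mathcal D(S)}.$$
Call an estimator $\tilde\phi$ of $\phi=\phi(v)$ **$(\epsilon,\delta,\eta)$-accurate** if, for every $v$ and $f$,
$$\mathbb E\tilde\phi=\phi,\tag{1}$$
$$\Pr\big(\|\tilde\phi-\phi\|^2>\epsilon\,\mathcal E\big)\le\delta,\tag{2}$$
$$\mathbb E\|\tilde\phi-\phi\|^2\le\eta\,\mathcal E.\tag{3}$$
Theorem 1 of [WLM25] gives (1) and (2) from $k^2n/(\epsilon\delta)$ evaluations, where $k\ge2$ is the number of cross-fitting folds and $f$ is the worst of the $k$ learned surrogates. Its proof bounds the variance at level $\eta=\epsilon\delta$ and applies Markov's inequality. Residual bounds for Leverage SHAP and its relatives [MW25, CSV+25] also contain a factor $1/\delta$. Liu et al. [LLZT26] tune $f$ and $\mathcal D$ to minimize the leading term of the mean squared error.

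**Beyond Markov's inequality.** Li, Yu and Low [LYL26] obtain a factor $\log(1/\delta)$, but their guarantee depends on a bound on $\|v\|_\infty$. Applied to $v-f$, it depends on the largest residual, which can be far larger than a typical one. Robust mean estimators [LM19, LM21] attain $\log(1/\delta)$ with second moments only, but they are biased. In numerical integration at low smoothness, linear rules are known to depend polynomially on $1/\delta$ [Kun23]. We know of no earlier result that determines the cost of (1)–(3) together.

### 1.2 Our Contributions

We give an estimator, *Multilevel MSR*, and lower bounds that hold against all adaptive randomized estimators. The table lists the optimal number of evaluations in three settings. Here $\tilde\Theta$ hides logarithmic factors, and the lower bounds assume that $\epsilon$ and $\delta$ are small but not exponentially small in $n$. The bound of [WLM25] is $k^2n/(\epsilon\delta)$ in every row.

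| Variance level | Budget | Worst case over $\mathbf p,\mathcal D$ | Beta Shapley, weighted Banzhaf |
|---|---|---|---|
| $\eta=\epsilon/\delta$ | fixed | $\Theta\big(\frac{n\log(1/\delta)}{\epsilon}\big)$ | $\tilde\Theta\big(\frac n\epsilon\big)$ |
| $\eta=\epsilon$ | expected | $\Theta\big(\frac{n\log(1/\delta)}{\epsilon\sqrt\delta}\big)$ | $\tilde\Theta\big(\frac{n+\sqrt{n/\delta}}{\epsilon}\big)$ |
| $\eta=\epsilon$ | fixed | $\Theta\big(\frac n{\epsilon\delta}\big)$ | $\Theta\big(\frac n{\epsilon\delta}\big)$ |

The last column includes Shapley and Banzhaf values and uses the distribution $\mathcal D(S)\propto\|a(S)\|$ recommended in [WLM25].

The first row gives both conclusions of their theorem with an exponentially better dependence on $\delta$. The second row also keeps the variance small. For the standard values it shows that confidence $1-\tilde O(1/n)$ costs only a constant factor more than the variance bound alone. The third row shows that no fixed-budget estimator can do this. Theorems 1 and 2 cover every $\eta\le\epsilon/\delta$.

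Our estimator is built from known parts. Trimming at a quantile of an independent sample follows [LM21]. Removing bias with a randomly chosen term of a telescoping sum is due to McLeish [McL11] and Rhee and Glynn [RG15]. A final correction applied with probability about $\delta$ appears in private mean estimation [KMR+23], and adding it to a robust mean is the easy route to the worst-case upper bound in the first row. Our contributions are the level probabilities that attain the optimal trade-off, a decomposition that replaces $n$ by roughly $\sqrt n$ in the confidence term, and the matching lower bounds.

## 2 Multilevel MSR

Throughout, $n\ge2$, $0<\epsilon\le1$, $0<\delta\le\frac12$ and $0<\eta\le\epsilon/\delta$. Norms are Euclidean, and
$$\underline\epsilon=\min\{\epsilon,\eta\},\qquad H=\log\frac{n}{\underline\epsilon\,\delta}.$$
For $S\sim\mathcal D$, define
$$u=\frac{a(S)}{\|a(S)\|},\qquad Y=[v(S)-f(S)]\frac{\|a(S)\|}{\mathcal D(S)},$$
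with both equal to zero when $a(S)=0$. Then $\phi(v)=\phi(f)+\mathbb E[Yu]$ and $\mathbb EY^2=n\mathcal E$. So the task is to estimate $\mathbb E[Yu]$, and each sample costs one evaluation.

We use two basic estimates. The *plain mean* $\bar X_N$ averages $Yu$ over $N$ samples. The *trimmed mean* $T_N$ has an integer parameter $h$. It draws $N$ pilot samples, lets $t$ be the $h$th largest value of $|Y|$ among them, and averages $Yu\,\mathbb 1[|Y|\le t]$ over $N$ new samples. If $N<h$, we set $T_N=0$.

**Algorithm 1** (Multilevel estimate of $\mathbb E[Yu]$)

*Input:* a sampler for a scalar $Y$ and a unit vector $u$; targets $\epsilon,\delta,\eta$; a parameter $\kappa\in(0,1]$.

1. Set $L=\log(12/\delta)$, $x=\sqrt\kappa L$, $h=\lceil\min\{L^2,L/\sqrt\kappa\}\rceil$, $A=400\max\{1,x\}$ and $B=4\min\{x,x^2\}$.
2. Set $N_j=4^j\lceil74A/\underline\epsilon\rceil$. Let $J\ge0$ be the least index with $N_J\ge16B/(\eta\delta)$, and let $M=\lceil32A/(\eta\delta N_J)\rceil$.
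3. Set $\tau=\sqrt{\underline\epsilon/\epsilon}$ and $\pi_j=2^{-j-1}\max\{\tau,\min\{1,J2^{-j}\}\}$ for $1\le j\le J$.
4. Choose one of the following cases:
   - with probability $\pi_j$, set $\Delta=(T_{N_j}-T_{N_{j-1}})/\pi_j$;
   - with probability $\delta/4$, set $\Delta$ to $4/\delta$ times the average of $M$ copies of $\bar X_{N_J}-T_{N_J}$;
   - otherwise, set $\Delta=0$.
5. Return $T_{N_0}+\Delta$. Every plain or trimmed mean above uses fresh samples.

When $\eta\ge\epsilon$, the probabilities are simply $\pi_j=2^{-j-1}$. The $j$th difference shrinks like $2^{-j}$, so it stays within the error tolerance after division by $\pi_j$. Only the rare last case may exceed the tolerance. By then the remaining bias is small enough that correcting it does not inflate the variance.

Multilevel MSR returns $\phi(f)$ plus this estimate. For general $\mathcal D$ it runs Algorithm 1 once, with $\kappa=1$. It does better when $\mathcal D$ is **balanced**, meaning that $\mathcal D(S)$ depends only on $|S|$ and, for a constant $K\ge1$,
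$$\Pr_{S\sim\mathcal D}\big(\min\{|S|,n-|S|\}\le j\big)\le K\sqrt{j/n}\qquad\text{for all real }j\ge1.$$
In that case it splits $u$ into $O(\log n)$ components and runs Algorithm 1 on each (Appendix A.3). The weights $\mathbf p$ then enter the bound through one number,
$$\Lambda=\mathbb E_{S\sim\mathcal D}\langle u,\mathbf 1\rangle^2\in[0,n].$$
It reflects the difficulty of estimating $\sum_i\phi_i$. Implied constants for balanced $\mathcal D$ may depend on $K$.

**Theorem 1 (Multilevel Guarantee).** *For every $\mathbf p$ and $\mathcal D$, Multilevel MSR is $(\epsilon,\delta,\eta)$-accurate. If $\eta\ge\epsilon$, its number of evaluations is*
$$O\Big(\frac n\epsilon+\frac{G}{\sqrt{\epsilon\eta\delta}}\Big)\ \text{in expectation},\qquad O\Big(\frac{n+G}{\eta\delta}\Big)\ \text{on every run},$$
*where*
$$G=\begin{cases}n\log(1/\delta)&\text{for arbitrary }\mathcal D,\\[2pt] \Lambda\log(1/\delta)+\sqrt n\,H^{7/2}&\text{for balanced }\mathcal D.\end{cases}$$
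*If $\eta<\epsilon$, the same holds with $O((n+G)H^2/\eta)$ added to the expected cost.*

The proof is in Appendix A.

**Standard Values.** Appendix C shows that $\mathcal D(S)\propto\|a(S)\|$ is balanced, with $\Lambda=O(\sqrt n)$, for Beta Shapley and weighted Banzhaf values with fixed parameters. The same holds for Shapley values with uniformly distributed set sizes. In all these cases $G=O(\sqrt nH^{7/2})$. Hence a fixed budget of $O(n/\epsilon)$ gives (1) and (2) whenever $H\le n^{1/7}$. An expected budget of $O(n/\epsilon)$ also gives variance $\epsilon\mathcal E$ whenever $\delta\ge H^7/n$.

**Learning the Surrogate.** Theorem 1 holds conditionally on any independent training data, so $f$ can come from any learner. Its counts do not include training. Giving training the same budget as the correction doubles the cost. In particular, $f$ may be the first cross-fit surrogate of [WLM25], whose weighted residual is at most the one in their theorem.

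## 3 Lower Bounds

No lower bound can exceed the cost $2^n$ of enumeration, so we need $\mathcal D$ to be spread out. Call $S$ *light* if $a(S)\ne0$ and $\mathcal D(S)\le\zeta:=\underline\epsilon\,\delta^4/n$. Let $\mathcal L$ be the family of light sets and let $\Lambda_{\mathcal L}=\mathbb E[\langle u,\mathbf 1\rangle^2\mathbb 1[S\in\mathcal L]]$.

**Theorem 2.** *Let $n\ge4$, and let $\epsilon$ and $\delta$ be below a sufficiently small absolute constant. Suppose an $(\epsilon,\delta,\eta)$-accurate estimator, possibly adaptive, makes at most $m$ evaluations in expectation on every $v$.*

*(a) If $\Lambda_{\mathcal L}\ge1$, then $m=\Omega(\Lambda_{\mathcal L}/\sqrt{\epsilon\eta\delta})$. If also $\eta\ge\epsilon$, this improves by a factor $\log(1/\delta)$. Condition (2) alone forces $m=\Omega(\Lambda_{\mathcal L}\log(1/\delta)/\epsilon)$.*

*(b) If $\mathcal D(S)$ depends only on $|S|$ and $\mathcal D(\mathcal L)\ge\frac12$, then $m=\Omega\big(n/\underline\epsilon+\sqrt{n/(\epsilon\eta\delta)}\big)$.*

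*(c) Under the hypotheses of (b), if $\eta\ge\epsilon$ and no run exceeds $m$ evaluations, then $m=\Omega(n/(\eta\delta))$.*

The proof is in Appendix B. The two theorems combine as follows.

**Corollary 3.** *In the range of Theorem 2, suppose that $H\le cn$ for a small constant $c$.*

1. *For $\epsilon\le\eta\le\epsilon/\delta$, the optimal expected cost, in the worst case over $\mathbf p$ and $\mathcal D$, is $\Theta(n\log(1/\delta)/\sqrt{\epsilon\eta\delta})$.*
2. *For every $\mathbf p$, every balanced $\mathcal D$ that vanishes where $a$ does, and every $\eta\le\epsilon/\delta$, the optimal expected cost is, up to powers of $H$,*
$$\frac n\epsilon+\frac n\eta+\frac{\sqrt n+\Lambda}{\sqrt{\epsilon\eta\delta}}.$$

## Limitations and Broader Impacts

Our results are theoretical, and we have run no experiments. The constants and logarithmic factors are large, so we do not claim an advantage over Regression MSR at the budgets tested in [WLM25]. The bounds for balanced distributions are tight only up to powers of $H$. A random budget makes occasional runs expensive, although Theorem 2(c) shows that this cannot be avoided. The intended use is more dependable attribution, but an accurate estimate does not ensure that the chosen value function suits the application.

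## A Proof of Error Bound

In A.1 and A.2, $(Y,u)$ is any random pair with $\|u\|=1$ and $R=\mathbb EY^2<\infty$, and $\mu=\mathbb E[Yu]$. Call $u$ **$(\kappa,N)$-flat** if
$$\Pr(\langle u,w\rangle^2>\kappa)\le\kappa/N\quad\text{for every unit vector }w.$$
This always holds for $\kappa=1$, and it is preserved when $N$ decreases. For every event $F$ it implies
$$\mathbb E[\langle u,w\rangle^2\mathbb 1_F]\le\kappa(\Pr(F)+1/N).\tag{4}$$

We use Bousquet's inequality [Bou02] in the following form. Let $Z$ be the norm of a sum of $N$ independent copies of a centered random vector whose norm is at most $b$ and whose variance in every direction is at most $\sigma^2$. With probability at least $1-e^{-L}$,
$$Z\le\mathbb EZ+\sqrt{2L(N\sigma^2+2b\,\mathbb EZ)}+\tfrac13bL\le2\,\mathbb EZ+\sqrt{2LN\sigma^2}+\tfrac43bL.\tag{5}$$

### A.1 The trimmed mean

**Lemma 4.** *If $u$ is $(\kappa,N)$-flat, then with the parameters of Algorithm 1,*
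$$\|\mathbb ET_N-\mu\|^2\le\frac{BR}N,\qquad\mathbb E\|T_N-\mu\|^2\le\frac{AR}N,\qquad\Pr\Big(\|T_N-\mu\|^2>\frac{AR}N\Big)\le\frac\delta4.$$

*Proof.* The choice of $h$ gives $h\ge L$, $\kappa h\le B/2\le2x$ and $L^2/h\le\max\{1,x\}$. Also $1+B\le A$.

If $N<h$, then $T_N=0$. Cauchy–Schwarz and (4) give $\|\mu\|^2\le\kappa R(N+1)/N\le BR/N$, which proves all three claims. So assume $N\ge h$.

Represent the law of $|Y|$ as that of $g(U)$, with $g$ nonincreasing and $U$ uniform on $(0,1)$. Then $t=g(\gamma)$, where $\gamma$ is the $h$th smallest of $N$ independent uniforms. Given the pilot samples,
$$\Pr(|Y|>t)\le\gamma,\qquad\gamma t^2\le\int_0^\gamma g^2\le R.$$
The conditional bias of $T_N$ is $-\beta$, where $\beta=\mathbb E[Yu\,\mathbb 1[|Y|>t]]$ with $t$ held fixed. Cauchy–Schwarz and (4), applied in the direction of $\beta$, give
$$\|\beta\|^2\le\kappa R(\gamma+1/N).$$
Since $\mathbb E\gamma=h/(N+1)$, we get $\mathbb E\|\beta\|^2\le2\kappa hR/N\le BR/N$. The first claim follows by Jensen's inequality. The conditional variance of $T_N$ is at most $R/N$, which gives the second.

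For the third claim, a union bound gives
$$\Pr\Big(\gamma<\frac h{8N}\Big)\le\binom Nh\Big(\frac h{8N}\Big)^h\le(e/8)^h\le e^{-h}.$$
A Chernoff bound gives $\Pr(\gamma>8h/N)\le e^{-h}$. Outside these two events, $t^2\le8NR/h$ and $\|\beta\|^2\le9\kappa hR/N$. By flatness, for every unit $w$,
$$\mathbb E\big[Y^2\mathbb 1[|Y|\le t]\langle u,w\rangle^2\big]\le\kappa R+t^2\kappa/N\le9\kappa R.$$
Apply (5) to the centered trimmed samples, with $b=2t$, $\sigma^2=9\kappa R$ and $\mathbb EZ\le\sqrt{NR}$. With total failure probability at most $3e^{-L}=\delta/4$,
$$\|T_N-\mu\|\le\sqrt{\frac RN}\Big(2+\sqrt{18\kappa L}+\frac{8\sqrt8}{3}\frac L{\sqrt h}+3\sqrt{\kappa h}\Big)\le20\sqrt{\frac{\max\{1,x\}R}N}.$$
The last step uses $\kappa L\le x$ and the bounds on $h$ above. ∎

### A.2 Removing the bias

**Lemma 5.** *If $u$ is $(\kappa,N_J)$-flat, the output $\tilde\mu$ of Algorithm 1 satisfies*
$$\mathbb E\tilde\mu=\mu,\qquad\Pr(\|\tilde\mu-\mu\|^2>\epsilon R)\le\delta,\qquad\mathbb E\|\tilde\mu-\mu\|^2\le\eta R.$$
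*Both $N_J$ and the maximum number of samples are $O((1+x)/(\eta\delta))$. The expected number is $O(1/\epsilon+x/\sqrt{\epsilon\eta\delta})$, plus $O((1+x)\log^2(1/\delta)/\eta)$ if $\eta<\epsilon$.*

*Proof.* The probabilities in step 4 sum to less than one.

*Unbiasedness.* The expectations telescope:
$$\mathbb E\tilde\mu=\mathbb ET_{N_0}+\sum_{j=1}^J(\mathbb ET_{N_j}-\mathbb ET_{N_{j-1}})+(\mu-\mathbb ET_{N_J})=\mu.$$

*Confidence.* Discard the rare case, which has probability $\delta/4$. Every other case uses at most three trimmed means. By Lemma 4, all of them meet their error bound except with probability $3\delta/4$. At level $j$ the error is then at most
$$\sqrt{\frac{AR}{N_0}}\Big(1+\frac{3\cdot2^{-j}}{\pi_j}\Big)\le\frac7\tau\sqrt{\frac{\underline\epsilon R}{74}}\le\sqrt{\epsilon R}.$$
The same bound holds when $\Delta=0$.

*Variance.* Since $\tilde\mu$ is unbiased and $T_{N_0}$ is independent of $\Delta$, the mean squared error is at most $AR/N_0+\mathbb E\|\Delta\|^2$. Lemma 4 gives $\mathbb E\|T_{N_j}-T_{N_{j-1}}\|^2\le9\cdot4^{-j}AR/N_0$. Also
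$$\sum_{j=1}^J\frac{4^{-j}}{\pi_j}\le2\sum_{j=1}^J\Big(2^{-j}+\frac1J\Big)\le4.$$
One copy of $\bar X_{N_J}-T_{N_J}$ has variance at most $2AR/N_J$, and its mean has squared norm at most $BR/N_J$. Therefore
$$\mathbb E\|\tilde\mu-\mu\|^2\le\frac{37AR}{N_0}+\frac4\delta\Big(\frac{BR}{N_J}+\frac{2AR}{MN_J}\Big)\le\Big(\frac12+\frac14+\frac14\Big)\eta R.$$

*Cost.* We have
$$N_0\le\frac{75A}{\underline\epsilon},\qquad N_J\le\max\Big\{N_0,\frac{64B}{\eta\delta}\Big\},\qquad MN_J\le N_J+\frac{32A}{\eta\delta}.$$
Since $\underline\epsilon\ge\eta\delta$ and $B\le A$, all three are $O(A/(\eta\delta))$. This bounds the maximum cost, and shows that the rare case has expected cost $O(A/\eta)=O(N_0)$. The expected cost of the other levels is at most a constant times
$$\sum_j\pi_jN_j\le\tau2^JN_0+\min\{2^J,J^2\}N_0.\tag{6}$$
Using $\tau^2N_0\le75A/\epsilon$ and $AB=1600x^2$,
$$\tau2^JN_0=\tau\sqrt{N_0N_J}\le N_0+O\big(x/\sqrt{\epsilon\eta\delta}\big).$$
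If $\eta\ge\epsilon$, then $\tau=1$, so the second term of (6) is at most the first. Moreover $N_0=O(1/\epsilon+x/\sqrt{\epsilon\eta\delta})$, because $\eta\delta\le\epsilon$. If $\eta<\epsilon$, then $J=O(\log(1/\delta))$ and $N_0=O((1+x)/\eta)$, which gives the extra term. ∎

### A.3 Proof of Theorem 1

Return to the variables $Y,u$ of Section 2, and let $R=\mathbb E_{\mathcal D}Y^2=n\mathcal E$. For a vector function $z(S)$ with $d=\mathbb E_{\mathcal D}\|z\|^2>0$, consider the sampler that draws $S$ with probability $\mathcal D(S)\|z(S)\|^2/d$ and returns
$$(Y',u')=\Big(\frac{dY}{\|z\|},\frac z{\|z\|}\Big).$$
It satisfies
$$\mathbb E[Y'u']=\mathbb E_{\mathcal D}[Yz],\qquad\mathbb EY'^2=d\,\mathbb E_{\mathcal D}[Y^2\mathbb 1[z\ne0]].\tag{7}$$

**Arbitrary $\mathcal D$.** Take $z=u$, so $d\le1$. Run Algorithm 1 with $\kappa=1$ and targets $(\epsilon/n,\delta,\eta/n)$. Lemma 5 gives the theorem with $G=n\log(1/\delta)$.

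**Balanced $\mathcal D$.** Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$. Write $s=|S|$, $s^*=\min\{s,n-s\}$ and $q=\lfloor\log_2n\rfloor$. Define
$$z_0=(I-P)u,\qquad z_i=Pu\cdot\mathbb 1[2^{-i-1}n<s^*\le2^{-i}n]\quad(1\le i\le q).$$
These sum to $u$, because $Pu=0$ when $s^*=0$. We omit any component that vanishes identically. The quantities $\mathbb E\|z_i\|^2$ are bounded by
$$d_0=(1+\Lambda)/n,\qquad d_i=K2^{-i/2}\quad(i\ge1),$$
and $nd_i\ge1$ for all $i$. Let $\omega_i=\frac1{2(q+1)}+\frac{2^{-i/4}}{13}$, so that $\sum_{i=0}^q\omega_i\le1$. Run Algorithm 1 independently on the sampler for each $z_i$, with
$$\epsilon_i=\frac{\omega_i\epsilon}{2nd_i},\qquad\delta_i=\omega_i\delta,\qquad\eta_i=\frac\eta{2nd_i},$$
and add the results. Note that $\epsilon_i\le1$ and $\eta_i\delta_i\le\epsilon_i$, and that $\eta\ge\epsilon$ implies $\eta_i\ge\epsilon_i$. Use $\kappa_0=1$, and $\kappa_i=\min\{1,C2^iH/n\}$ for $i\ge1$, where $C$ is a large constant.

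*Flatness.* Only $\kappa_i<1$ needs checking. Under the sampler for $z_i$, the set $S$ is uniform given its size $s$. Its direction $u'$ is the normalization of $\mathbf 1_S-\frac sn\mathbf 1$, where $\mathbf 1_S$ is the indicator vector of $S$. This vector has squared norm $s(n-s)/n\ge s^*/2$.

A uniform $s$-set is obtained by including each player independently with probability $s/n$ and conditioning on size $s$. That size is a mode, so it has probability at least $1/(n+1)$. Hoeffding's inequality therefore gives, for unit $w$,
$$\Pr(\langle u',w\rangle^2>\kappa_i\mid s)\le2(n+1)e^{-\kappa_is^*}\le2(n+1)e^{-CH/2}.$$
We have $\kappa_i\ge1/n$. The value $N_J$ for this component is bounded by a fixed power of $e^H$, independently of $C$. So for large $C$ the last expression is at most $\kappa_i/N_J$.

*Accuracy.* The sum is unbiased by (7) and Lemma 5. Let $R_i$ be the second moment $\mathbb EY'^2$ of component $i$. The supports of $z_1,\dots,z_q$ are disjoint, so (7) gives $\sum_iR_i/d_i\le2R$. By independence, the variance is at most $\sum_i\eta_iR_i\le\eta\mathcal E$. With probability at least $1-\delta$, the error is at most
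$$\sum_i\sqrt{\epsilon_iR_i}\le\Big(\frac\epsilon{2n}\sum_i\omega_i\sum_i\frac{R_i}{d_i}\Big)^{1/2}\le\sqrt{\epsilon\mathcal E}.$$

*Cost.* Put $x_i=\sqrt{\kappa_i}\log(12/\delta_i)$. By Lemma 5, the expected and maximum costs of component $i$ are
$$O\Big(\frac{nd_i}{\omega_i}\Big[\frac1\epsilon+\frac{x_i}{\sqrt{\epsilon\eta\delta}}\Big]\Big)\qquad\text{and}\qquad O\Big(\frac{nd_i}{\omega_i}\cdot\frac{1+x_i}{\eta\delta}\Big).$$
If $\eta<\epsilon$, the former increases by $O(nd_i(1+x_i)H^2/\eta)$.

The bound $\omega_i\ge2^{-i/4}/13$ gives $\sum_ind_i/\omega_i=O(n)$. For $i\ge1$ we have $nd_i\sqrt{\kappa_i}=O(\sqrt{nH})$, while $\log(12/\delta_i)$, $1/\omega_i$ and $q$ are each $O(H)$. Hence
$$\sum_i\frac{nd_ix_i}{\omega_i}=O\big((1+\Lambda)\log(1/\delta)+\sqrt nH^{7/2}\big)=O(G).$$
Summing over components proves the theorem. ∎

## B Proof of Lower Bounds

We average over random inputs, following Bakhvalov's method (see [KR19]). Take $f=0$ and specify $v$ through the values $Y(S)$, which will vanish outside $\mathcal L$. Then $\phi=\mathbb E_{\mathcal D}[Yu]$ and $\mathcal E=R/n$, where $R=\mathbb E_{\mathcal D}Y^2$. We may assume that no set is evaluated twice. The *transcript* consists of the estimator's random seed, its queries and their answers.

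Each instance uses independent Bernoulli($\rho$) variables $\xi_S$, with $Y(S)=0$ when $\xi_S=0$. The probability of ever seeing a nonzero answer is at most $\rho m$. By (3), the output on $Y\equiv0$ is almost surely zero. So the output is almost surely zero on runs that see only zeros.

### B.1 Part (a)

Let $Y(S)=\xi_S\langle u(S),\mathbf 1\rangle$ on $\mathcal L$. Then $\langle\phi,\mathbf 1\rangle=R$. Define
$$W=\frac R{\Lambda_{\mathcal L}},\qquad\hat W=\frac{\langle\tilde\phi,\mathbf 1\rangle}{\Lambda_{\mathcal L}},\qquad\epsilon'=\frac\epsilon{\Lambda_{\mathcal L}},\qquad\eta'=\frac\eta{\Lambda_{\mathcal L}}.$$
For each input, $\hat W$ is unbiased for $W$. By Cauchy–Schwarz, its squared error is at most $\epsilon'W$ with probability $1-\delta$, and at most $\eta'W$ in expectation. The variable $W$ is a convex combination of the $\xi_S$ with weights at most $\min\{\epsilon',\eta'\}\delta^4$. So
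$$\mathbb EW=\rho,\qquad\operatorname{Var}W\le\rho\min\{\epsilon',\eta'\}\delta^4.$$

Set $\rho_1=16\eta'\delta\le16\epsilon'$ and $r=10\sqrt{\epsilon'\rho_1}=40\sqrt{\epsilon'\eta'\delta}$. For $y\in[\delta,1]$ and $\rho=y^2\rho_1$, Chebyshev's inequality gives $\Pr(W>2\rho)\le\delta$. Since $2\rho+\sqrt{2\epsilon'\rho}\le yr$,
$$\Pr_{y^2\rho_1}(|\hat W|>yr)\le2\delta.\tag{8}$$
At $\rho=\rho_1$ we have $\mathbb E\hat W^2\le2\rho_1^2+\eta'\rho_1$. By (8) and Cauchy–Schwarz,
$$\mathbb E\big[|\hat W|\mathbb 1[|\hat W|>r]\big]\le\sqrt{4\delta\rho_1^2+\rho_1^2/8}\le\rho_1/2.$$
As $\mathbb E\hat W=\rho_1$, it follows that
$$\frac{\rho_1}{2r}\le\frac1r\,\mathbb E_{\rho_1}\big[|\hat W|\mathbb 1[|\hat W|\le r]\big]\le\int_0^1\Pr_{\rho_1}(|\hat W|>yr)\,dy.\tag{9}$$
The integrand is at most $\rho_1m$. Thus $m\ge1/(2r)$, which is the first claim.

Now let $\eta\ge\epsilon$, so that $\rho_1/(2r)\ge\sqrt\delta/5$. By the chain rule, the Kullback–Leibler divergence from the transcript law at $\rho_1$ to that at $y^2\rho_1$ is at most $2m\rho_1\log(1/y)$. For any laws $\mathbb P,\mathbb Q$, event $F$ and $\lambda>0$, the Donsker–Varadhan inequality gives
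$$\lambda\mathbb P(F)\le\mathrm{KL}(\mathbb P\|\mathbb Q)+e^\lambda\mathbb Q(F).$$
Take $\lambda=\frac14\log(1/\delta)$ and use (8) for $y\ge\delta$. Then (9) yields
$$\frac{\rho_1}{2r}\le\delta+\frac{2m\rho_1+2\delta^{3/4}}\lambda.$$
For small $\delta$, the terms without $m$ sum to at most $\sqrt\delta/10\le\rho_1/(4r)$. Hence $m\ge\lambda/(8r)$, which is the second claim.

Finally, assume only (2). With probability at least $\frac12-\delta\ge\frac14$, the run on $Y\equiv0$ outputs zero after at most $2m$ evaluations. At $\rho=2\epsilon'$, the output is therefore zero with probability at least $\frac14(1-2\epsilon')^{2m}$. A zero output exceeds the tolerance in (2) unless $W\le\epsilon'$, and Chebyshev's inequality gives $\Pr(W\le\epsilon')\le\delta$. So $\frac14(1-2\epsilon')^{2m}\le2\delta$, and $m=\Omega(\log(1/\delta)/\epsilon')$. ∎

### B.2 Part (b)

**The term $n/\eta$.** Let $Q$ be the random family of sets evaluated on $Y\equiv0$. For light $S$, let $O_S$ be the output, with the same seed, on the input that has $Y(S)=1$ and is zero elsewhere. Then $O_S=0$ almost surely unless $S\in Q$, and $\mathbb EO_S=\mathcal D(S)u(S)$. Cauchy–Schwarz, (3) and $\mathcal D(S)\le\eta/n$ give
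$$\mathcal D(S)^2\le\Pr(S\in Q)\,\mathbb E\|O_S\|^2\le\Pr(S\in Q)\cdot2\eta\mathcal D(S)/n.$$
Summing the resulting bounds on $\Pr(S\in Q)$ over $\mathcal L$ gives $m\ge n/(4\eta)$.

**The other terms.** If $\Lambda_{\mathcal L}\ge n/4$, they follow from (a), since $\eta\delta\le\epsilon$. Otherwise
$$\mathbb E[\|Pu\|\mathbb 1_{\mathcal L}]\ge\mathbb E[\|Pu\|^2\mathbb 1_{\mathcal L}]=\mathcal D(\mathcal L)-\Lambda_{\mathcal L}/n\ge\tfrac14.$$
Draw $\theta$ uniformly from $\{\pm1\}^n$ and set
$$Y(S)=\xi_S\operatorname{sign}\langle\theta,Pu(S)\rangle\quad\text{on }\mathcal L,$$
with $\operatorname{sign}0=1$. Let $C=1200$ and $C\eta\delta\le\rho\le C\epsilon$, so that $\zeta\le\delta\rho/n$. Let $\bar\theta$ be the conditional mean of $\theta$ given the transcript. We bound $\mathbb E\|\bar\theta\|$ from both sides.

*Upper bound.* Each new $\xi_S$ is independent of $\theta$ and of the past. Given $\xi_S$, the answer is constant if $\xi_S=0$ and has at most two values if $\xi_S=1$. By the chain rule, the mutual information between $\theta$ and the transcript is at most $\rho m\log2$.

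The coordinates of $\theta$ are independent, so their individual mutual informations with the transcript sum to at most this amount. Pinsker's inequality then gives $\mathbb E\|\bar\theta\|^2\le2\rho m$. If all answers are zero, then $\bar\theta=0$. By Cauchy–Schwarz,
$$\mathbb E\|\bar\theta\|\le\min\{\sqrt{2\rho m},\ \sqrt2\,\rho m\}.\tag{10}$$

*Lower bound.* Unbiasedness and Khintchine's inequality $\mathbb E|\langle\theta,z\rangle|\ge\|z\|/\sqrt3$ give
$$\mathbb E\langle P\tilde\phi,\bar\theta\rangle=\mathbb E\langle P\phi,\theta\rangle\ge\frac\rho{4\sqrt3}\ge\frac\rho7.$$
The matrix $\mathbb E_{\mathcal D}[Pu(Pu)^\top]$ is invariant under permutations, annihilates $\mathbf 1$, and has trace at most one. Its operator norm is therefore at most $1/(n-1)$. So $\|\mathbb E[P\phi\mid\theta]\|\le\rho/\sqrt{n-1}$.

Given $\theta$, both $P\phi$ and $R$ have variance at most $\rho\zeta\le\delta\rho^2/n$, and $R$ has mean at most $\rho$. By Chebyshev's inequality and (2), outside an event of probability $3\delta$,
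$$R\le2\rho,\qquad\|P\phi\|\le\frac{3\rho}{\sqrt n},\qquad\|P\tilde\phi\|\le\frac{3\rho+\sqrt{2\epsilon\rho}}{\sqrt n}.$$
Also $\mathbb E\|P\tilde\phi\|^2\le(3\rho^2+\eta\rho)/n$ by (1) and (3), and $\|\bar\theta\|\le\sqrt n$. Splitting the expectation on that event gives
$$\frac\rho7\le\frac{3\rho+\sqrt{2\epsilon\rho}}{\sqrt n}\,\mathbb E\|\bar\theta\|+\sqrt{9\delta\rho^2+3\eta\delta\rho}.$$
For small $\delta$, the last term is at most $\rho/14$. Since $\rho\le C\epsilon$, we conclude that
$$\mathbb E\|\bar\theta\|=\Omega\big(\sqrt{n\rho/\epsilon}\big).$$

With $\rho=C\epsilon$, the first bound in (10) gives $m=\Omega(n/\epsilon)$. With $\rho=C\eta\delta$, the second gives $m=\Omega(\sqrt{n/(\epsilon\eta\delta)})$. ∎

### B.3 Part (c)

Write $\epsilon'=\epsilon/n$ and $\eta'=\eta/n$. By (b), we may increase $m$ by a constant factor and assume $m\ge1/\epsilon'$. We may also assume $m\le1/(\epsilon'\delta)$, since otherwise we are done.

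With $Q$ and $O_S$ as in B.2, define a measure on $[0,\infty)$ by
$$\nu(F)=\sum_{S\in\mathcal L}\Pr(S\in Q,\ \|O_S\|\in F).$$
Its total mass is at most $m$. Unbiasedness gives $\int t\,d\nu(t)\ge\mathcal D(\mathcal L)\ge\frac12$.

Let $Y(S)=\xi_S$ on $\mathcal L$, with $\rho\le\rho_1:=1/(2m)$. Fix the seed and a light $S\in Q$. With probability at least $\rho(1-\rho)^m\ge\rho/2$, the run coincides with the one that produces $O_S$. These events are disjoint for different $S$, because $S$ is the only set with a nonzero answer in that run. Hence, for every nonnegative function $g$,
$$\mathbb E_\rho\,g(\|\tilde\phi\|)\ge\frac\rho2\int g\,d\nu.\tag{11}$$

Take $\rho\in[\delta\rho_1,\rho_1]$. Then $\rho\le\epsilon'$ and $\operatorname{Var}R\le\rho\zeta\le\delta\rho^2$. Since $\|\phi\|\le R$, with probability at least $1-2\delta$ we have
$$\|\tilde\phi\|\le2\rho+\sqrt{2\epsilon'\rho}\le4\sqrt{\epsilon'\rho}.$$
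Put $t_1=4\sqrt{\epsilon'\rho_1}$ and $t_0=\sqrt\delta\,t_1$. Then (11) gives
$$\nu((t,\infty))\le64\epsilon'\delta/t^2\qquad(t_0\le t\le t_1).$$
In particular, $\nu((t_1,\infty))\le8\delta m$. At $\rho=\rho_1$ we also have $\mathbb E\|\tilde\phi\|^2\le2\rho_1^2+\eta'\rho_1\le3\eta'\rho_1$, so (11) gives $\int t^2d\nu\le6\eta'$. Integrating the tail up to $t_1$ and using Cauchy–Schwarz beyond it,
$$\frac12\le\int t\,d\nu\le mt_0+\frac{64\epsilon'\delta}{t_0}+\sqrt{48\eta'\delta m}=O\big(\sqrt{\eta'\delta m}\big),$$
because $t_0=\sqrt{8\epsilon'\delta/m}$ and $\epsilon'\le\eta'$. Thus $m=\Omega(n/(\eta\delta))$. ∎

### B.4 Proof of Corollary 3

The upper bounds follow from Theorem 1. If $\mathcal D(S)$ depends only on $|S|$, then $\mathcal D(S)\le\binom n{s^*}^{-1}\le2^{-s^*}$. So every set with $a(S)\ne0$ that is not light has $s^*=O(H)$.

For the first claim, put all the weight of $\mathbf p$ on size $\lfloor n/2\rfloor$ and take $\mathcal D(S)\propto\|a(S)\|$. Every set in the support is light and has $\langle u,\mathbf 1\rangle^2\ge n/2$. Apply Theorem 2(a).

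For the second claim, balance gives $1-\mathcal D(\mathcal L)=O(\sqrt{H/n})$. Hence $\mathcal D(\mathcal L)\ge\frac12$ and $\Lambda\le\Lambda_{\mathcal L}+O(\sqrt{nH})$. Apply Theorem 2(b), and also 2(a) if $\Lambda_{\mathcal L}\ge1$. ∎

Theorem 2(c) applies in both situations. Together with the bound of [WLM25] at $k=2$, or plain MSR applied to $v-f$, it gives the last row of the table.

## C Beta Shapley and Weighted Banzhaf Values

Let $\bar p_\ell=\binom{n-1}\ell p_\ell$, with $\bar p_{-1}=\bar p_n=0$. Take $\mathcal D(S)=\|a(S)\|/Z$, where $Z=\sum_S\|a(S)\|$. For each player, $\sum_S|a_i(S)|=2$, so $Z\ge n^{-1/2}\sum_S\|a(S)\|_1=2\sqrt n$. The identities
$$s\binom nsp_{s-1}=n\bar p_{s-1},\qquad(n-s)\binom nsp_s=n\bar p_s$$
then give, with $0/0=0$,
$$\Pr(|S|=s)\le\frac{\sqrt n}2\Big(\frac{\bar p_{s-1}}{\sqrt s}+\frac{\bar p_s}{\sqrt{n-s}}\Big),\tag{12}$$
$$\Lambda\le\sqrt n\,\mathbb E|\langle u,\mathbf 1\rangle|\le\frac n2\sum_{s=0}^n|\bar p_{s-1}-\bar p_s|.$$
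If $\bar p$ is unimodal, the last bound equals $n\max_\ell\bar p_\ell$.

**Beta Shapley values.** For fixed parameters $\alpha,\beta\ge1$, $\bar p$ is a mixture of the laws $\mathrm{Binomial}(n-1,y)$ under a bounded Beta density in $y$. Each binomial probability integrates to $1/n$ over $y\in[0,1]$, so $\bar p_\ell=O(1/n)$. The ratio
$$\frac{\bar p_{\ell+1}}{\bar p_\ell}=\frac{\ell+\beta}{\ell+1}\cdot\frac{n-1-\ell}{n-2-\ell+\alpha}$$
is nonincreasing, so $\bar p$ is unimodal and $\Lambda=O(1)$. By (12), $\Pr(|S|=s)=O(1/\sqrt{n\max\{s^*,1\}})$. Summing over $s^*\le j$ shows that $\mathcal D$ is balanced.

**Weighted Banzhaf values.** Here $\bar p$ is $\mathrm{Binomial}(n-1,y)$ for a fixed $y\in(0,1)$. It is unimodal with maximum $O(1/\sqrt n)$, so $\Lambda=O(\sqrt n)$. By (12) and Hoeffding's inequality, the sizes with $s^*\le c_yn$ have exponentially small total probability, for some $c_y>0$. So $\mathcal D$ is balanced.

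**Uniform sizes.** If $|S|$ is uniform on $\{0,\dots,n\}$ and $S$ is uniform given its size, then $\Pr(s^*\le j)\le\min\{1,4j/n\}\le2\sqrt{j/n}$. This distribution is therefore balanced. For Shapley values, $\langle a(S),\mathbf 1\rangle=0$ unless $S$ is empty or full, so $\Lambda\le2$.
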